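# Sharp worst-case complexity of the spectral FMSD conjugate gradient scheme with exact line search for convex quadratic problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectral FMSD conjugate gradient (CG) method of Novkaniza, Malik, Sulaiman and Aldila contains a safeguard parameter $\mu>0$ that its convergence theory leaves free. This work determines how $\mu$ affects the speed of the method on strictly convex quadratics under exact line search. Over problems of arbitrary dimension with condition number at most $\kappa\ge4$, the worst-case number of iterations needed to reduce the objective gap by a small factor $\epsilon$ is
$$\Theta\big((\sqrt\kappa+\min\{\mu,1\}\,\kappa)\log(1/\epsilon)\big),$$
with absolute constants. Thus the method keeps the worst-case order of linear CG exactly when $\mu=O(\kappa^{-1/2})$. The upper bound holds although one activation of the safeguard destroys finite termination. The sharp threshold for finite termination is also found and is evaluated for a COVID-19 regression model.

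**Mathematics subject classification:** 65K10, 90C52, 90C20.

**Keywords:** spectral conjugate gradient method, safeguard, worst-case complexity, quadratic termination, regression models

## 1. Introduction

Trend curves for COVID-19 case counts are often fitted by least squares. The resulting objective is a convex quadratic, which can be badly conditioned even with only three coefficients. Novkaniza et al. [1] solved such a model with a new spectral conjugate gradient (CG) method, called FMSD. It combines the spectral parameter and numerator of Jian et al. [2] with the safeguarded denominator of Zheng and Shi [3]. This denominator contains a constant $\mu>0$. Descent and global convergence are proved in [1] for every $\mu$, but no rate is given and no value of $\mu$ is reported.

The CG method goes back to Hestenes and Stiefel [4] and, for nonlinear problems, to Fletcher and Reeves (FR) [5]. On a quadratic with condition number $\kappa$, it terminates finitely and needs $O(\sqrt\kappa)$ iterations per digit of accuracy, which is optimal in large dimension [6, 7]. Much less is known once its recurrence is disturbed. Crowder and Wolfe [8] and Powell [9] showed that a wrong first direction can replace termination by linear convergence. Akaike [10] and Forsythe [11] studied the slow orbits of steepest descent and restarted CG. Wang and Ye [12] gave a bound for FR-type momentum that contains the CG rate, multiplied by a factor that may grow with the iteration number.

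For general objectives, Gilbert and Nocedal [13] proved global convergence when $|\beta_k|\le\beta_k^{FR}$, under a suitable strong Wolfe line search. Das Gupta et al. [14] obtained rates for the FR and Polak–Ribière–Polyak methods on smooth strongly convex functions. Iteration bounds for safeguarded CG methods on nonconvex problems appear in [15, 16], and the experiments in [16] indicate that a tight safeguard is harmful. These results do not say how much of the $\sqrt\kappa$ acceleration survives an active safeguard.

We study this question for the problem
$$\min_{\mathbf r}\ f(\mathbf r)=f^*+\tfrac12(\mathbf r-\mathbf r^*)^TA(\mathbf r-\mathbf r^*),\tag{1}$$
where $A$ is symmetric positive definite, with largest eigenvalue $L$ and condition number at most $\kappa$. Write $\mathbf h_k=\nabla f(\mathbf r_k)$ and $\mathbf q_k=\mathbf h_{k+1}-\mathbf h_k$. A spectral CG method has the form
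$$\mathbf r_{k+1}=\mathbf r_k+\alpha_k\mathbf z_k,\qquad \mathbf z_0=-\mathbf h_0,\qquad \mathbf z_k=-\theta_k\mathbf h_k+\beta_k\mathbf z_{k-1}.\tag{2}$$
Throughout, the arithmetic and the line search are exact. Linear CG is the case $\theta_k=1$, $\beta_k=\beta_k^{FR}=\|\mathbf h_k\|^2/\|\mathbf h_{k-1}\|^2$.

Put $E_k=2(f(\mathbf r_k)-f^*)$. Let $\mathcal K(\mu,\kappa,\epsilon)$ be the least $K$ such that the FMSD method gives $E_K\le\epsilon E_0$ for every problem (1), in every dimension and from every starting point. We prove that, for all $\mu>0$, $\kappa\ge4$ and sufficiently small $\epsilon$,
$$\mathcal K(\mu,\kappa,\epsilon)=\Theta\big((\sqrt\kappa+\min\{\mu,1\}\kappa)\log(1/\epsilon)\big).\tag{3}$$

The usual Chebyshev argument cannot give the upper bound, because safeguarded iterates do not minimize $f$ over Krylov spaces. We use a potential function, as Karimi and Vavasis [17] did for linear CG. For the lower bound we prescribe the coefficients of a slow run and then construct a quadratic that produces them. For linear CG, such a construction follows from the link with orthogonal polynomials in [4]. Under the safeguard the gradients are not orthogonal, and the main difficulty is to prove that the required spectral measure is positive. We borrow two devices from the theory of Jacobi matrices: polynomial mappings [18] and double commutation [19].

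Section 2 states the algorithm and proves the upper bound. Section 3 constructs the worst-case problems. Section 4 treats the regression model, and Section 5 concludes.

## 2. The method, algorithm and convergence analysis

The FMSD parameters [1] are
$$\theta_k=1+\frac{|\mathbf h_k^T\mathbf z_{k-1}|}{-\mathbf h_{k-1}^T\mathbf z_{k-1}},\qquad
\beta_k^{FMSD}=\frac{\|\mathbf h_k\|^2-(\mathbf h_k^T\mathbf z_{k-1})^2/\|\mathbf z_{k-1}\|^2}{\max\{\mu\|\mathbf z_{k-1}\|\|\mathbf q_{k-1}\|,\ \mathbf z_{k-1}^T\mathbf q_{k-1}\}}.\tag{4}$$
Exact line search gives $\mathbf h_k^T\mathbf z_{k-1}=0$. Hence $\theta_k=1$ and $\mathbf z_{k-1}^T\mathbf q_{k-1}=\|\mathbf h_{k-1}\|^2$. If $\phi_k$ denotes the angle between $\mathbf z_k$ and $A\mathbf z_k$, then
$$\beta_k^{FMSD}=\gamma_k\beta_k^{FR},\qquad \gamma_k=\min\{1,\ \mu^{-1}\cos\phi_{k-1}\}.\tag{5}$$
We call the safeguard *active* at iteration $k$ if $\mathbf h_k\ne0$ and $\gamma_k<1$.

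> **Step 1:** Choose $\mathbf r_0$ and $\mu>0$. Put $k=0$ and $\mathbf z_0=-\mathbf h_0$. Stop if $\mathbf h_0=0$.
>
> **Step 2:** Put $\alpha_k=-\mathbf h_k^T\mathbf z_k/\mathbf z_k^TA\mathbf z_k$ and $\mathbf r_{k+1}=\mathbf r_k+\alpha_k\mathbf z_k$.
>
> **Step 3:** Stop if $\mathbf h_{k+1}=0$. Otherwise obtain $\mathbf z_{k+1}$ from (2) and (4).
>
> **Step 4:** Increase $k$ by one and return to Step 2.

**Algorithm 1.** FMSD method with exact line search. After a stop, all later iterates are taken to be $\mathbf r^*$.

It is convenient to rescale the directions. Fix any $m_0>0$ and define
$$m_k=m_{k-1}/\beta_k,\qquad \mathbf w_k=-m_k\mathbf z_k,\qquad t_k=\alpha_k/m_k,\qquad y_k=m_k\|\mathbf h_k\|^2.\tag{6}$$
With $\mathbf w_{-1}=0$, the iteration becomes
$$\mathbf w_k=\mathbf w_{k-1}+m_k\mathbf h_k,\qquad \mathbf h_{k+1}=\mathbf h_k-t_kA\mathbf w_k.\tag{7}$$
The first lemma expresses the FMSD rule through the scalars in (6).

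**Lemma 2.1.** *Consider (2) with exact line search, spectral parameters equal to one and arbitrary positive conjugate parameters. If $\mathbf h_k\ne0$, then*
$$\mathbf h_k^T\mathbf w_k=t_k\mathbf w_k^TA\mathbf w_k=y_k,\qquad \|\mathbf w_k\|^2=\sum_{i=0}^km_iy_i,\qquad E_k-E_{k+1}=t_ky_k,\tag{8}$$
$$N_k:=-\mathbf h_{k+1}^T\mathbf h_k=t_k\sum_{i=1}^k\frac{y_i-y_{i-1}}{m_it_{i-1}}.\tag{9}$$
*If also $\mathbf h_{k+1}\neq0$, then $\beta_{k+1}=\beta_{k+1}^{FMSD}$ if and only if*
$$y_{k+1}=\max\{y_k,\ \mu\|\mathbf w_k\|\|\mathbf q_k\|\},\qquad\text{where }\ \|\mathbf q_k\|^2=\frac{y_k}{m_k}+\frac{y_{k+1}}{m_{k+1}}+2N_k.\tag{10}$$

*Proof:* Formula (8) follows from (7) and $\mathbf h_{i+1}^T\mathbf w_i=0$. Clearly $N_0=0$. Substituting from (7), first for $A\mathbf w_k$ and then for $A\mathbf w_{k-1}$, gives
$$-\frac{m_kN_k}{t_k}=\mathbf w_{k-1}^TA\mathbf w_k=\frac{y_{k-1}-m_kN_{k-1}-y_k}{t_{k-1}}.$$
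This proves (9) by induction. Finally, $\beta_{k+1}/\beta_{k+1}^{FR}=y_k/y_{k+1}$ and $\cos\phi_k=y_k/(\|\mathbf w_k\|\|\mathbf q_k\|)$, so (10) is a restatement of (5). ∎

For Algorithm 1, the sequence $y_k$ is therefore nondecreasing and $N_k\ge0$. This settles finite termination.

**Proposition 2.2.** *Let $A$ have condition number exactly $\kappa>1$. If the safeguard is active once, Algorithm 1 never terminates. It terminates from every starting point if and only if $\mu\le2\sqrt\kappa/(1+\kappa)$, and it then coincides with linear CG.*

*Proof:* If the safeguard is active at iteration $i$, then $y_i>y_{i-1}$. By (9) and induction, $N_k>0$ and hence $\mathbf h_{k+1}\ne0$ for all $k\ge i$.

The Kantorovich inequality gives $\cos\phi_k\ge2\sqrt\kappa/(1+\kappa)$, so the safeguard is never active if $\mu$ is at most this number. Equality holds at $k=0$ for $\mathbf h_0=\sqrt\kappa\,\mathbf v_{\min}+\mathbf v_{\max}$, where $\mathbf v_{\min},\mathbf v_{\max}$ are unit eigenvectors for the extreme eigenvalues. For this start $\mathbf h_1\ne0$, so every larger $\mu$ activates the safeguard. ∎

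Next we show that the Euclidean error still decreases after conjugacy is lost. Put
$$\mathbf e_k=\mathbf r_k-\mathbf r^*,\qquad D_k=\|\mathbf e_k\|^2,\qquad \Delta_k=E_k-E_{k+1},\qquad T_k=\|\mathbf w_k\|^2/y_k^2.$$

**Lemma 2.3.** *As long as $\mathbf h_k\neq0$, Algorithm 1 satisfies*
$$\|\mathbf h_k\|^2+\|\mathbf h_{k+1}\|^2\le\|\mathbf q_k\|^2\le L\Delta_k,\tag{11}$$
$$D_{k+1}\ge E_{k+1}^2T_k,\qquad D_k-D_{k+1}\ge(E_k^2-E_{k+1}^2)T_k.\tag{12}$$

*Proof:* Formula (11) follows from $N_k\ge0$ and $\|\mathbf q_k\|^2=t_k^2\|A\mathbf w_k\|^2\le Lt_ky_k$.

Since $\mathbf e_{k+1}=\mathbf e_k-t_k\mathbf w_k$, formula (8) gives
$$V_k:=y_k\mathbf e_k^T\mathbf w_k-E_k\|\mathbf w_k\|^2=y_k\mathbf e_{k+1}^T\mathbf w_k-E_{k+1}\|\mathbf w_k\|^2.$$
Using $\mathbf e_k^T\mathbf h_k=E_k$, we obtain
$$V_0=0,\qquad V_{k+1}=V_k+(y_{k+1}-y_k)\,\mathbf e_{k+1}^T\mathbf w_k.$$
If $V_k\ge0$, then $\mathbf e_{k+1}^T\mathbf w_k\ge0$ and so $V_{k+1}\ge0$. Thus every $V_k$ is nonnegative. The first part of (12) now follows from the Cauchy–Schwarz inequality. The second follows from $D_k-D_{k+1}=t_k(\mathbf e_k+\mathbf e_{k+1})^T\mathbf w_k$. ∎

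These lemmas give the rate of convergence.

**Theorem 2.4.** *For problem (1) and all $\mu>0$, $j\ge0$ and $K\ge1$, Algorithm 1 satisfies*
$$E_{j+K}\le L\|\mathbf r_j-\mathbf r^*\|^2\left(\frac1{K^2}+\frac{\mu}{\sqrt2\,K}\right),\qquad E_{j+1}\le\Big(1-\frac1\kappa\Big)E_j.\tag{13}$$
*In particular, any $\lceil2\sqrt\kappa+3\mu\kappa\rceil$ consecutive iterations at least halve $f-f^*$.*

*Proof:* The iterates do not change when $f$ is multiplied by a positive constant, so let $L=1$. The second inequality follows from $\Delta_j\ge\|\mathbf h_j\|^2\ge E_j/\kappa$.

For the first, assume $E_{j+K}>0$ and put
$$X=\frac{D_j}{E_{j+K}},\qquad \sigma=\frac1{1+\mu^2X/2},\qquad \Pi_k=D_k-\sigma E_k^2\big(T_k-\|\mathbf h_k\|^{-2}\big).$$
By (8), $T_0=\|\mathbf h_0\|^{-2}$ and $T_{k+1}-\|\mathbf h_{k+1}\|^{-2}=\gamma_{k+1}^2T_k$. Hence $\Pi_j\le D_j$, and (12) gives $\Pi_{j+K}\ge0$. For $j\le k<j+K$, formula (12) also gives
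$$\Pi_k-\Pi_{k+1}\ge\frac{\sigma E_k^2}{\|\mathbf h_k\|^2}+(1-\sigma)(E_k+E_{k+1})\Delta_kT_k-\sigma(1-\gamma_{k+1}^2)E_{k+1}^2T_k.$$

If $\gamma_{k+1}=1$, the last term vanishes. Otherwise (10) and (11) give $\Delta_kT_k>\mu^{-2}$. The middle term is then at least $2(1-\sigma)E_{j+K}/\mu^2=\sigma D_j$, while the subtracted term is at most $\sigma D_{k+1}\le\sigma D_j$. In both cases,
$$\Pi_k-\Pi_{k+1}\ge\sigma E_k^2/\Delta_k.$$
Also $\Delta_k/E_k^2\le1/E_{k+1}-1/E_k$. Summing over $j\le k<j+K$ and applying the Cauchy–Schwarz inequality, we get
$$K^2\le\sum_k\frac{E_k^2}{\Delta_k}\sum_k\frac{\Delta_k}{E_k^2}\le\frac X\sigma=X+\frac{\mu^2X^2}2.$$
Solving for $1/X$ proves (13). The last assertion follows from $LD_j\le\kappa E_j$. ∎

## 3. Worst-case test problems

We now show that Theorem 2.4 has the correct order in both $\mu$ and $\kappa$. All runs start with $\mathbf z_0=-\mathbf h_0$, as Algorithm 1 requires.

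### 3.1. Problems in two variables

Two variables suffice when $\mu$ is bounded away from zero. The notation of the next proof is local to it.

**Proposition 3.1.** *For every $\mu_0>0$ there are $C,\kappa_0$ such that the following holds for all $\mu\ge\mu_0$ and $\kappa\ge\kappa_0$. For $A=\operatorname{diag}(1/\kappa,1)$ and a suitable starting point, $E_{k+1}\ge(1-C/\kappa)E_k$ for every $k$.*

*Proof:* Write $\varepsilon=1/\kappa$. Suppose that $\mathbf h_k$ and $-\mathbf z_k$ are positive multiples of $(1,(-1)^kx_{k-1})$ and $(x_k,(-1)^k)$, with $x_{k-1},x_k>0$. For $k=0$ this holds with any chosen $x_0>0$ and $x_{-1}=1/x_0$. Put
$$G_k=1+x_k^2,\qquad S_k=x_{k-1}+x_k,\qquad \tau_k=\frac{x_{k-1}x_k-1}{S_k}=x_k-\frac{G_k}{S_k}=x_{k-1}-\frac{G_{k-1}}{S_k}.$$

If $\mathbf h_k$ is scaled to have first entry one, the line search gives
$$\mathbf h_{k+1}=\pi_k\big(1,(-1)^{k+1}x_k\big),\qquad \pi_k=\frac{1-\varepsilon x_{k-1}x_k}{1+\varepsilon x_k^2},\qquad \frac{\Delta_k}{E_k}\le\varepsilon S_k^2.$$
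As long as $\varepsilon x_{k-1}x_k<1$, the assumed form persists, and $x_{k+1}$ is determined by
$$\tau_{k+1}=\frac{\beta_{k+1}\|\mathbf z_k\|}{\|\mathbf h_{k+1}\|}=g_k\frac{G_k}{S_k},\qquad g_k:=\pi_k\gamma_{k+1}\in(0,1).\tag{14}$$
By (4) and (11), $0\le\tau_k\le1/\mu$. When $\varepsilon S_k^2\to0$, formula (5) gives
$$g_k=(1+o(1))\min\{1,(\mu\sqrt{G_k})^{-1}\}.$$
It suffices to bound the $x_k$ uniformly.

**Case 1: large $\mu$.** Take $x_0=1$. We claim that all $x_k\le3$ once $\mu\ge\mu_1$ and $\kappa$ is large, for some absolute $\mu_1$. Otherwise there are runs with $\mu\to\infty$, $\varepsilon\to0$ and a first index $k$ such that $x_{k+1}>3$.

Since $0\le\tau_i\le1/\mu$, we have $x_{i+1}=1/x_i+o(1)$ uniformly for $i\le k$. Thus $k\ge2$, $x_{k-1}\to3$ and $x_k,x_{k-2}\to1/3$. By (14), $\mu\tau_{k+1}\to1/\sqrt{10}$ and $\mu\tau_k\to3/\sqrt{10}$. This contradicts $\tau_{k+1}-\tau_k=G_k(S_k^{-1}-S_{k+1}^{-1})>0$.

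**Case 2: $\mu_0\le\mu\le\mu_1$.** Take $x_0=2/\mu$. We claim that, for some $M$, all $x_k\le M$ whenever $\varepsilon\le M^{-3}$. Otherwise there are runs with $M\to\infty$, $\varepsilon\le M^{-3}$ and a first index $k$ such that $x_{k+1}>M$. We may assume that $\mu$ converges, and we denote its limit by $\mu$ too.

The bound on $\tau_i$ bounds $\min\{x_{i-1},x_i\}$, so $x_k$ stays bounded. Hence
$$\tau_k\le(1-g_k)x_k+g_k\tau_k=G_k/S_{k+1}\to0.$$
This excludes $k=0$, since $g_0\le1/2+o(1)$. Now $\tau_k=g_{k-1}G_{k-1}/S_{k-1}\to0$ forces $x_{k-2}\to\infty$. Therefore $k\ge3$, and $x_{k-1}$ and $x_{k-3}$ stay bounded.

Formula (14) gives $\tau_{k-1}\to1/\mu$, so $x_{k-1}\to1/\mu$ and $x_k\to\mu$. The last display then gives $g_k\to1$, which requires $\mu\sqrt{1+\mu^2}\le1$. The same display yields
$$\frac{S_{k+1}}{S_{k-1}}\le\frac{G_k}{g_{k-1}G_{k-1}}\to\mu^2\sqrt{1+\mu^2}\le\mu<1.$$
This contradicts $x_{k+1}>x_{k-2}\to\infty$ with $x_{k-1}$ bounded. ∎

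### 3.2. Problems with prescribed coefficients

For small $\mu$, we build a run made of cycles of length $n\asymp1/\mu$. The safeguard is active once per cycle, and a whole cycle reduces $f-f^*$ only by a fraction of order $1/(\mu^2\kappa)$.

Given positive sequences $m_k,t_k,y_k$, put $y_{-1}=0$ and consider the scalar form of (7):
$$w_k=w_{k-1}+m_kp_k,\qquad p_{k+1}=p_k-\lambda t_kw_k.\tag{15}$$
The next lemma gives a condition under which these sequences come from a quadratic.

**Lemma 3.2.** *Let $(p_k,w_k)$ be the polynomial solution of (15) with $p_0=1$ and $w_{-1}=0$. Let $(p_k^*,w_k^*)$ be a solution, holomorphic near $\lambda=\infty$, with $w_{-1}^*=1$ and $p_k^*,w_{k-1}^*=O(\lambda^{-k})$. Suppose that, as power series in $1/\lambda$,*
$$F(\lambda):=-\frac1\lambda\sum_{j\ge0}(y_j-y_{j-1})\,p_j^*w_{j-1}^*=\int\frac{d\omega(x)}{\lambda-x}\tag{16}$$
*for a positive measure $\omega$ with compact support in $(0,\infty)$. Let $A$ be multiplication by $x$ in $L^2(\omega)$. Then $\mathbf h_k=p_k$ and $\mathbf w_k=w_k$ form a run of (7) with exact line search, and $m_k\|\mathbf h_k\|^2=y_k$.*

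*Proof:* We must show that $\int p_{k+1}w_k\,d\omega=0$ and $\int p_kw_k\,d\omega=y_k$. For $l\in\{k,k+1\}$, formula (16) gives
$$\int p_lw_k\,d\omega=-\sum_j(y_j-y_{j-1})\,c_{jl},$$
where $c_{jl}$ is the constant term of the Laurent series of $p_j^*w_{j-1}^*p_lw_k$ at infinity. Counting degrees shows that $c_{jl}=0$ for $j>k$.

Let $j\le k$. The Wronskian $p_jw_{j-1}^*-w_{j-1}p_j^*$ equals one. Therefore
$$w_{j-1}^*p_l=w_{j-1}p_l^*+p_l^{\rm I},\qquad p_j^*w_k=p_jw_k^*-w_k^{\rm II},$$
where the solutions I and II start from $(p_j,w_{j-1})=(1,0)$ and $(0,1)$. The polynomials $p_l^{\rm I}$ and $w_k^{\rm II}$ have degrees $l-j$ and $k-j$, and both equal one at $\lambda=0$. Multiplying the two identities gives
$$p_j^*w_{j-1}^*p_lw_k=-p_l^{\rm I}w_k^{\rm II}+p_l^{\rm I}p_jw_k^*+O(1/\lambda).$$
For $l=k$, the second term is $O(1/\lambda)$, so $c_{jl}=-1$. For $l=k+1$, the polynomial $p_l^{\rm I}p_j$ has the same leading term as $p_{k+1}$, and $p_{k+1}w_k^*=1+w_kp_{k+1}^*\to1$. So $c_{jl}=0$. ∎

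Lemma 2.1 and its proof remain valid in $L^2(\omega)$. We therefore need sequences that satisfy both (16) and the rule (10), with $\|\mathbf w_k\|$ and $N_k$ given by (8) and (9).

### 3.3. One cycle

Let $0<a\le1/2$, let $n$ be large and even, and put $\ell=\lfloor\sqrt n\rfloor$. Define
$$\psi_1=1,\qquad \psi_i=a+(\min\{i,\ell\}-1)(2/a-a)\quad(2\le i\le n/2),\qquad \psi_{n+1-i}=\psi_i.$$
Let $a_1=a_{n-1}=a$, and let $a_i=1$ for the other indices $0\le i\le n$. Put
$$\hat t_i=\frac1{a_i\psi_i\psi_{i+1}},\qquad \Sigma_i=\sum_{l\le i}\psi_l^2,\qquad \Sigma=\Sigma_n.$$
Then $\hat t_i\le1/2$, $\sum_{i=1}^{n-1}\hat t_i\le2$, and $\Sigma=(2/a-a)^2n^2(1+o(1))$ as $n\to\infty$.

Let $J$ be the symmetric tridiagonal $n\times n$ matrix with off-diagonal entries $-a_i$ whose diagonal is fixed by $J\psi=0$. Its diagonal entries are $2$, except at $\ell$ and $n+1-\ell$, where they are $2-g$ with $0<g\le1/(\ell-1)$. Since $\psi$ is positive, its eigenvalues are $0=\lambda_0<\dots<\lambda_{n-1}\le4$.

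Let $\chi=a^{-2}\det(J-\lambda I)$. Define $P$ in the same way after deleting the first row and column, and $Q$ after deleting the last ones as well. Solutions of
$$a_{i-1}X_{i-1}+a_iX_{i+1}=(J_{ii}-\lambda)X_i\qquad(1\le i\le n)\tag{17}$$
satisfy the usual transfer relations
$$X_{n+1}=\chi X_1-PX_0,\qquad X_n=PX_1-QX_0,\qquad P^2-\chi Q=1.\tag{18}$$

Consider (15) on the indices $1,\dots,n$ with coefficients $\psi_i^2$ and $\hat t_i$. The substitution $X_i=\psi_ip_i$, $X_0=\lambda w_0$, $X_{n+1}=-\lambda w_n$ turns it into (17). Hence
$$(\chi/\lambda)\,p_1=Pw_0-w_n,\qquad (\chi/\lambda)\,p_n=w_0-Pw_n.\tag{19}$$
Define the polynomial $\vartheta=-\chi/(\Sigma\lambda)$. Letting $\lambda\to0$ in (19) gives $P(0)=\vartheta(0)=1$. By (18) and interlacing, $P(\lambda_i)=(-1)^i$.

The next lemma gives bounds that are uniform in $n$.

**Lemma 3.3.** *Fix $a_*>0$. For $a_*\le a\le1/2$ and large even $n$:*

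1. *if $0\le\Sigma\lambda\le1/2$, then $P$ and $\vartheta$ lie in $[1-2\Sigma\lambda,1]$;*
2. *for all $\lambda\ge0$, we have $|Q|\le C(1+|P|)$, where $C$ depends only on $a_*$.*

*Proof:* Let $J'$ be $J$ without its first row and column. The reciprocals of the zeros of $P$ sum to
$$\operatorname{tr}(J'^{-1})=\sum_{i\ge2}\psi_i^2\sum_{l<i}\hat t_l\le2\Sigma.$$
By interlacing, the same bound holds for the zeros of $\vartheta$ and $Q$, which are also positive. Factoring these polynomials proves part 1. It also gives $|Q|\le Q(0)=\sum\hat t_i\le2$ for $0\le\Sigma\lambda\le1/2$.

For part 2, we may now assume $\Sigma\lambda>1/2$ and $|Q|\ge2(1+|P|)$. Put $e_\pm=(P\mp1)/Q$, so that $|e_\pm|\le1/2$. Let $X^\pm$ solve (17) with $X_0=e_\pm$ and $X_1=1$. By (18), $X_n^\pm=\pm1$ and $X_{n+1}^\pm=\pm e_\pm$. Hence $X^\pm_{n+1-i}=\pm X_i^\pm$ for all $i$.

In particular, $\lambda$ is an eigenvalue of the matrix $\tilde J$ obtained by subtracting $e_+$ from the first and last diagonal entries of $J$. For every vector $x$,
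$$x^T(4I-\tilde J)x\ge x_1^2+\sum_{i=1}^{n-1}a_i(x_i+x_{i+1})^2\ge a\|x\|^2/n^2.$$
Thus $\lambda=2-2\cos\theta$ with $\sin\theta\ge c/n$, where $c>0$ depends only on $a_*$.

The recurrence $X_{i+1}=2X_i\cos\theta-X_{i-1}$ preserves the following norm of a consecutive pair:
$$|(x,x')|_\theta=(x^2+x'^2-2xx'\cos\theta)^{1/2}\ge\max\{|x|,|x'|\}\sin\theta.$$
The starting pair $(aX_1^\pm,X_2^\pm)=(a,(2\cos\theta-e_\pm)/a)$ has norm at least $a/2$. Indeed, the displayed bound applies if $|\cos\theta|\le1/2$, and otherwise the norm is at least $|X_2^\pm|-a\ge1/2$.

Passing the index $\ell$ divides the norm by at most $1+g/\sin\theta$. At the centre, the product of the norms for $X^+$ and $X^-$ is $2|X_{n/2}^+X_{n/2}^-|\sin\theta$. Constancy of the Wronskian gives $2|X_{n/2}^+X_{n/2}^-|=|e_+-e_-|=2/|Q|$. Consequently,
$$|Q|\le\frac{8(\sin\theta+g)^2}{a^2\sin\theta}\le\frac{16}{a^2}\Big(1+\frac{g^2}{\sin\theta}\Big),$$
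which is bounded because $g^2=O(1/n)$. ∎

### 3.4. Repeated cycles

We use a small constant $\eta>0$, a large constant $R\ge1/\eta$, and a number $\rho$ with $0<1-\rho\le\eta^2$. The constant $\eta$ is fixed first, and $R$ is chosen after it. Put
$$\gamma=1-\eta,\qquad \beta=\rho\gamma,\qquad s=\sqrt\beta,\qquad d=2\sqrt\eta.$$
For a number $b>1$ to be chosen, let $d_0=d/b$ and $d_j=d$ for $j\ge1$, and define
$$\tau_{j,i}=s^j\big(d_j+(1-d_j)\Sigma_i/\Sigma\big)\qquad(0\le i\le n).$$
Cycle $j\ge0$ consists of the indices $k=jn+i-1$ with $1\le i\le n$. On it we set
$$m_k=\frac{\psi_i^2}{\tau_{j,i-1}\tau_{j,i}},\qquad t_k=\begin{cases}\tau_{j,i}^2\hat t_i,&i<n,\\ R\beta^j,&i=n,\end{cases}\qquad y_k=Y_j.\tag{20}$$
In the next two lemmas, the constants in $O(\cdot)$ are absolute.

**Lemma 3.4.** *Let $\eta$ be sufficiently small and $\mu\le\mu_0(\eta)$. One can choose $n$, $a\in[\sqrt\eta/2,\sqrt\eta]$, $b$ and $1=Y_0<Y_1<\cdots$ so that (20) satisfies the rule (10) and:*

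1. *$\mu n$ and $\mu^2\Sigma$ lie between positive constants depending only on $\eta$;*
2. *$1/b=2\eta+O(\eta^2)$ and $\gamma^jY_j=1+O(\eta)$;*
3. *for a real series $B(\xi)=\sum_{j\ge1}B_j\xi^j$ with $\sum|B_j|=O(\eta)$ and $\sum j|B_j|=O(1)$,*
$$H(\xi):=\sum_{j\ge1}(Y_j-Y_{j-1})\xi^j=\frac{\eta\,\xi\,(1+B(\xi))}{\gamma-\xi}.$$

*Proof:* **The equations at the ends of the cycles.** Put
$$g_L=d\Big(d+\frac{1-d}\Sigma\Big),\qquad g_R=1-\frac{1-d}\Sigma,\qquad \delta=\frac{\beta g_L}{g_R},\qquad \nu=\frac{\mu^2\Sigma g_R}d.$$
The sum of the $m_k$ over cycle $j$ telescopes to $\Sigma/(d_j\beta^j)$. On that cycle, (9) gives $N_k=t_k\beta g_L(Y_j-1)/R$. Let $U_0=b$ and $U_j=\beta U_{j-1}+Y_j$. At the last index of cycle $j$,
$$\|\mathbf w_k\|^2=\frac{\Sigma U_j}{d\beta^j},\qquad \|\mathbf q_k\|^2=\beta^j\Big[\Big(1-\frac{1-d_j}\Sigma\Big)Y_j+\beta g_L(Y_{j+1}+2Y_j-2)\Big].\tag{21}$$
At this index we require $Y_{j+1}=\mu\|\mathbf w_k\|\|\mathbf q_k\|$. Write
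$$x_j=\frac{Y_{j+1}}{Y_j},\qquad \Gamma_j=\frac1{Y_j},\qquad \varphi(x,\Gamma)=\frac{x^2}{1+\delta(x+2-2\Gamma)}.$$
For $j\ge1$, the requirement reads $\varphi(x_j,\Gamma_j)=\nu U_j/Y_j$.

**Choice of $n$, $a$ and $b$.** We choose $\Sigma$ so that
$$\nu=(1-\beta\gamma)\,\varphi(1/\gamma,0).\tag{22}$$
For $\Sigma\ge\eta^{-2}$ we have $\delta=O(\eta)$, and the right side is continuous in $\Sigma$ and equals $2\eta+O(\eta^2)$. For small $\mu$, there is therefore a solution $\Sigma\ge\eta^{-2}$ of order $\mu^{-2}$.

As $a$ runs through $[\sqrt\eta/2,\sqrt\eta]$, the ranges of $\Sigma$ for consecutive large even $n$ overlap. So this solution is attained by some pair $(n,a)$, and part 1 holds.

Set $Y_1=1/\gamma$. The requirement for $j=0$ is then a linear equation in $b$. It gives $\nu b=\varphi(1/\gamma,1)+O(\eta^2)$, and hence $1/b=2\eta+O(\eta^2)$.

**The sequence $Y_j$.** The remaining requirements are equivalent to
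$$\varphi(x_{j+1},\Gamma_j/x_j)=\nu+\beta\,\varphi(x_j,\Gamma_j)/x_j\qquad(j\ge0),\tag{23}$$
with $\varphi(x_0,\Gamma_0)$ replaced by $\nu b$ when $j=0$. Regard $\nu$ as the function of $(\beta,\gamma,\delta)$ given by (22). By the implicit function theorem, (23) has a solution $x_{j+1}=\Psi(x_j,\Gamma_j)$ that is jointly smooth in $(x,\Gamma,\beta,\gamma,\delta)$ near the set $x=\beta=\gamma=1$, $\delta=0$, $0\le\Gamma\le1$.

For $\beta=\gamma=1$ and $\delta=0$, we have $\Psi=\sqrt x$. Moreover, $\Psi(1/\gamma,\Gamma)-1/\gamma$ vanishes when $\Gamma=0$, when $\delta=0$, and when $\beta=\gamma=1$. Thus, for $|x-1|\le2\eta$,
$$\Psi(x,\Gamma)=1/\gamma+\Gamma\Psi_0(\Gamma)+(x-1/\gamma)\Psi_1(x,\Gamma),$$
where $\Psi_0,\Psi_0'=O(\eta^2)$, $|x\Psi_1|\le2/3$ and $\nabla\Psi_1=O(1)$.

Put $\sigma_j=(1/\gamma-x_j)/\Gamma_j=Y_j/\gamma-Y_{j+1}$. Then $\sigma_0=0$, $\sigma_1=O(\eta^2)$ and
$$\sigma_{j+1}=x_j\big(\Psi_1(x_j,\Gamma_j)\sigma_j-\Psi_0(\Gamma_j)\big)\qquad(j\ge1).$$
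Induction gives
$$\sigma_j=O(\eta^2),\qquad x_j=1/\gamma+O(\eta^2\Gamma_j),\qquad \Gamma_j\le(1+\eta/2)^{-j}.$$
In particular, $Y_j$ increases and $\gamma^jY_j=1+O(\eta)$.

Since $|x_{j+1}-x_j|+|\Gamma_{j+1}-\Gamma_j|=O(\eta\Gamma_j)$, subtracting consecutive equations gives
$$|\sigma_{j+2}-\sigma_{j+1}|\le\tfrac23|\sigma_{j+1}-\sigma_j|+O(\eta^3\Gamma_j)\qquad(j\ge1).$$
Therefore
$$|\sigma_j-\sigma_{j-1}|=O\big(\eta^2(2/3)^j+\eta^3(1+\eta/2)^{-j}\big).$$
Part 3 follows with $B_j=-(\gamma/\eta)(\sigma_j-\sigma_{j-1})$.

**Inactivity inside a cycle.** Let $k'$ be the last index of cycle $j$, and let $k$ be any other index of that cycle. We have $\tau_{j,i}\le s^j$, and $\psi_i\ge2/a$ for $1<i<n$. Hence
$$\|\mathbf q_k\|^2\le\beta^jY_j\big(1+a^2/4+1/R\big)\le\beta^jY_j(1+5\eta/4).$$
By (21), $\|\mathbf q_{k'}\|^2\ge\beta^jY_j(1+4\eta-O(\eta^2))$. Since $x_j^2=1+2\eta+O(\eta^2)$, we get $x_j\|\mathbf q_k\|\le\|\mathbf q_{k'}\|$. Also $\|\mathbf w_k\|\le\|\mathbf w_{k'}\|$. Thus $\mu\|\mathbf w_k\|\|\mathbf q_k\|\le Y_{j+1}/x_j=Y_j$, and (10) holds at $k$. ∎

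Part 3 extends $H$ to the closed unit disk, with one simple pole at $\gamma$. The positivity of the measure will depend on
$$\Phi(\zeta;u,v)=\frac{\zeta}{1-u\zeta}+\frac{(\zeta-v)H(\zeta^2)}{(1-u\zeta)^2},\qquad u_0=\frac{1-1/b}s=1-\tfrac32\eta+O(\eta^2).\tag{24}$$

**Lemma 3.5.** *For sufficiently small $\eta$, there is $\varepsilon_1>0$, depending only on $\eta$, such that $\operatorname{Im}\Phi(e^{i\theta};u,v)>0$ for $0<\theta<\pi$ whenever the real pair $(u,v)$ satisfies*
$$\text{(A)}\quad |u-u_0|+|v-\sqrt\gamma|\le\varepsilon_1\qquad\text{or}\qquad\text{(B)}\quad |u|\le\varepsilon_1,\ \ |v|\le1/2.$$

*Proof:* Let $\zeta=e^{i\theta}$ and put
$$Z=\frac{1-u\bar\zeta}{1-u\zeta}\cdot\frac{\zeta-v}{1-\gamma\bar\zeta^2},\qquad I=-\frac{\operatorname{Im}Z}{\sin\theta}.$$
Then $|1-u\zeta|^2\Phi=\zeta-u-\eta(1+B(\zeta^2))Z$. Lemma 3.4 gives $\operatorname{Im}B(\zeta^2)=O(\sin\theta)$, so
$$\mathcal G:=\frac{|1-u\zeta|^2\operatorname{Im}\Phi}{\sin\theta}=1+(1+O(\eta))\,\eta I+O(\eta|Z|).$$

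**Case 1: $u=u_0$ and $v=\sqrt\gamma$.** Put $M=|1+v\zeta|$. Then $Z=(\zeta-u)/((1-u\zeta)(1+v\bar\zeta))$, so $|Z|=1/M$ and
$$I=\frac{(u+v)^2-M^2}{M^2|1-u\zeta|^2}=\frac{v(u+v)}{(1+uv)M^2}-\frac{1-u^2}{(1+uv)|1-u\zeta|^2}.$$
By (24) and $|1-u\zeta|\ge1-u$, the subtracted term is at most $(2/3+O(\eta))/\eta$.

**Case 2: $u=0$ and $|v|\le1/2$.** Put $M=|1-\gamma\zeta^2|$, so that $M^2=\eta^2+4\gamma\sin^2\theta$. Then $|Z|\le2/M$ and
$$M^2I=3\gamma-1-2v\gamma\cos\theta-4\gamma\sin^2\theta\ge2\gamma-1-M^2.$$

In both cases, $\eta I\ge\eta/(2M^2)-0.7$ for small $\eta$. With an absolute constant $C$, it follows that
$$\mathcal G\ge0.3-O(\eta)+\eta\Big(\frac1{4M^2}-\frac CM\Big)\ge0.3-O(\eta)\ge\frac14.$$

Finally, $|1-u\zeta|^2\operatorname{Im}\Phi$ vanishes at $\theta=0$ and $\theta=\pi$. For $|u|\le1-\eta$ and $|v|\le1$, its derivatives $\partial_\theta\partial_u$ and $\partial_\theta\partial_v$ are bounded in terms of $\eta$ alone. So $\mathcal G$ is Lipschitz in $(u,v)$, uniformly in $\theta$, with a constant depending only on $\eta$. This provides $\varepsilon_1$. ∎

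We now fix $\eta$ and verify the hypothesis of Lemma 3.2.

**Lemma 3.6.** *Let $R$ be a sufficiently large constant, and let $\mu$ and $1-\rho$ be sufficiently small. Then the sequences of Lemma 3.4 satisfy (16) with a positive measure supported in $[c(1-\rho)/\Sigma,\,5]$, where $c>0$ depends only on $\eta$ and $R$.*

*Proof:* **A formula for $F$.** Let $(p_i,w_i)$ be a solution for the coefficients $\psi_i^2,\hat t_i$. Direct substitution shows that
$$\Big(\tau_{j,i}\,p_i-\frac{s^j(1-d_j)}\Sigma\,w_i,\ \ \frac{w_i}{\tau_{j,i}}\Big)$$
solves (15) on cycle $j$. This is double commutation at $\lambda=0$ [19].

For a solution of the full recurrence, write $W_j=w_{(j+1)n-1}$ for $j\geq-1$, and put $S_j=d_jP+(1-d_j)\vartheta$. Then (19) becomes
$$\begin{aligned}(\chi/\lambda)\,p_{jn}&=\beta^jd_j(S_jW_{j-1}-W_j),\\ (\chi/\lambda)\,p_{(j+1)n-1}&=\beta^j\big[d_jW_{j-1}-(P-(1-d_j)\vartheta)W_j\big].\end{aligned}\tag{25}$$
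For $\chi\ne0$, the equations that join consecutive cycles are therefore equivalent to
$$\beta d\,W_{j+1}+d_jW_{j-1}=\big(\Lambda+(d_j-d)\vartheta\big)W_j\qquad(j\ge0),$$
where
$$\Lambda=(1+\beta d^2)P-(1-d)(1-\beta d)\vartheta+R\chi.$$
Define $\zeta$ by $ds(\zeta+1/\zeta)=\Lambda$ and $|\zeta|\le1$. Put $u=u_0\vartheta$ and $v=sS_1$. One solution is
$$W_j=(\zeta/s)^{j+1}\quad(j\ge0),\qquad W_{-1}=b(1-u\zeta).\tag{26}$$

At infinity, $\zeta=O(\lambda^{-n})$ and $W_{-1}\to b$. After division by $W_{-1}$, this solution has the decay required in Lemma 3.2 at every $k=jn$. Running (15) backwards gives that decay at every $k$. Substitution of (25) and (26) into the definition of $F$ yields
$$\chi F=\frac{d_0}{sb}\,\Phi(\zeta;u,v)-d_0S_0.\tag{27}$$

**Location of the singularities.** Put $\Lambda_*=ds(\gamma^{1/2}+\gamma^{-1/2})\le1$ and
$$\mathcal S=\{\lambda\in\mathbb C:\Lambda(\lambda)\in[-\Lambda_*,\Lambda_*]\}.$$
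Off $\mathcal S$, the function $\zeta$ is holomorphic, $|\zeta|<1$ and $\zeta^2\ne\gamma$. We have
$$\Lambda(0)=d(1+\beta)\ge\Lambda_*+\tfrac12d\eta(1-\rho),\qquad \Lambda(\lambda_i)=(-1)^i(1+\beta d^2)\quad(1\le i<n).\tag{28}$$
The polynomial $\Lambda$ has degree $n$ and the leading term of $R\chi$. It therefore takes each value in $[-\Lambda_*,\Lambda_*]$ exactly once, and simply, in each interval $(\lambda_i,\lambda_{i+1})$, where $\lambda_n=\infty$. Hence $\mathcal S$ consists of $n$ real intervals in $(0,\infty)$, and
$$\chi\,\Lambda'>0\quad\text{on }\mathcal S.\tag{29}$$

For $0\le\Sigma\lambda\le1/2$, Lemma 3.3 gives $|\Lambda(\lambda)-\Lambda(0)|\le(R+6)\Sigma\lambda$. With (28), this shows $\min\mathcal S\ge c(1-\rho)/\Sigma$. For $\lambda\ge5$, we have $|\chi|\ge\max\{1,|P|,|\vartheta|\}$, and so $|\Lambda|\ge R-3>1$. Thus $\max\mathcal S<5$.

**The values of $u$ and $v$.** Suppose that $\lambda\ge0$ and $|\Lambda|\le\max\{1,|\vartheta|\}$. This includes every point of $\mathcal S$. There are two possibilities.

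- If $\Sigma\lambda\le R^{-1/2}$, then $P,\vartheta\in[1-2R^{-1/2},1]$. For large $R$ and small $1-\rho$, condition (A) holds, and $0<v\le s$.
- Otherwise $|\vartheta|\le R^{1/2}|\chi|$. The inequality $R|\chi|\le1+2|P|+2|\vartheta|$ then gives $|\chi|\le4(1+|P|)/R$. By (18) and Lemma 3.3, $P^2\le1+4C(1+|P|)^2/R$. For large $R$, we obtain $|P|\le2$ and $|\vartheta|\le12R^{-1/2}$, so condition (B) holds.

In both cases, $|u|<1$ and $|v|<\sqrt\gamma$.

**Absence of other poles.** At $\lambda=0$ we have $\zeta=s$ and $W_{-1}=1$. At the other zeros $\lambda_i$ of $\chi$, we have $\zeta=(-1)^ids$ and $W_{-1}=b$. In each case $W_j=S_jW_{j-1}$ for all $j\ge0$, and the right side of (27) vanishes. So the zeros of $\chi$ are removable singularities of $F$.

Suppose next that $u\zeta=1$, that is, $W_{-1}=0$. If $\lambda\ge0$, then $|u|\ge1$ and $|\Lambda|=ds|u+1/u|\le|\vartheta|$. This contradicts the preceding step. If $\lambda\notin[0,\infty)$, then $|\zeta|<1$, and summation by parts for the solution (26) gives
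$$\sum_{k<jn}\big(m_k|p_k|^2-\bar\lambda\,t_k|w_k|^2\big)=\overline{p_{jn}}\,W_{j-1}=O(|\zeta|^{2j}).$$
This is impossible, because the left side has modulus at least $\operatorname{dist}(\lambda,[0,\infty))\,R|W_0|^2>0$ for all $j\ge1$.

**Positivity.** We have shown that $F$ is holomorphic except on the bands $\{\lambda\in\mathcal S:|\Lambda|\le2ds\}$ and at the points where $\zeta=\pm\sqrt\gamma$. It has continuous boundary values on either side of the bands, it vanishes at infinity, and $F(\bar\lambda)=\overline{F(\lambda)}$.

Inside a band, (29) shows that $\operatorname{Im}\zeta(\lambda+i0)$ has the sign of $-\chi$. Lemma 3.5 and (27) then give $\operatorname{Im}F(\lambda+i0)<0$.

At $\zeta=\pm\sqrt\gamma$, the residue of $\Phi$ in the variable $\zeta$ is
$$-\frac{\eta\gamma(1+B(\gamma))(\zeta-v)}{2\zeta(1-u\zeta)^2},$$
which is negative because $|v|<\sqrt\gamma$. At these points, $\chi\,d\zeta/d\lambda<0$ by (29). So $F$ has a simple pole with positive residue at each of them.

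Cauchy's formula now gives (16). The measure $\omega$ has density $-\pi^{-1}\operatorname{Im}F(x+i0)$ on the bands and a positive atom at each pole. ∎

With $\eta$ and $R$ fixed, all remaining constants are absolute.

**Proposition 3.7.** *There are absolute constants $\mu_0,C_0,c,C>0$ with the following property. If $0<\mu\le\mu_0$, $\mu^2\kappa\ge C_0$ and $K\ge1$, then some problem (1) with at most $2K+2$ variables has a starting point for which*
$$E_K\ge c\,e^{-CK/(\mu\kappa)}E_0>0.$$

*Proof:* Lemmas 2.1, 3.2, 3.4 and 3.6 give a run of Algorithm 1 in $L^2(\omega)$. The ratio of the endpoints of the interval in Lemma 3.6 is at most $C_1/(\mu^2(1-\rho))$, with $C_1$ absolute. Choose $1-\rho=C_1/(\mu^2\kappa)$, which is admissible when $C_0$ is large. The condition number is then at most $\kappa$.

By (8) and (20), cycle $j$ decreases $E_k$ by an amount between $R\beta^jY_j$ and $(R+2)\beta^jY_j$. Lemma 3.4 gives $\beta^jY_j\asymp\rho^j$. Also $E_k\to0$, since $\|\mathbf h_k\|^2\le\beta^jY_j$ on cycle $j$. Hence $E_{jn}\asymp\rho^j/(1-\rho)$, and
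$$E_K/E_0\ge c'\rho^{K/n+1}$$
with $c'>0$ absolute. As $n\asymp1/\mu$, this is the stated estimate.

By Carathéodory's theorem, there is a positive measure with at most $2K+2$ atoms in the support of $\omega$ that has the same integrals of $x^{-1},1,x,\dots,x^{2K}$. Let $A$ be the diagonal matrix of these atoms, and let the entries of $\mathbf h_0$ be the square roots of their weights. The coefficients of the first $K$ iterations, and the values $E_0$ and $E_K$, are unchanged. ∎

Theorem 2.4 and Propositions 3.1 and 3.7 together give the main result.

**Theorem 3.8.** *There are absolute constants $c,C,\epsilon_0>0$ such that, for all $\mu>0$, $\kappa\ge4$ and $0<\epsilon\le\epsilon_0$, the FMSD method with exact line search on strictly convex quadratics satisfies*
$$c\,\big(\sqrt\kappa+\min\{\mu,1\}\kappa\big)\log\frac1\epsilon\ \le\ \mathcal K(\mu,\kappa,\epsilon)\ \le\ C\,\big(\sqrt\kappa+\min\{\mu,1\}\kappa\big)\log\frac1\epsilon.$$

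*Proof:* The upper bound follows from Theorem 2.4. For the lower bound, put $M=\sqrt\kappa+\min\{\mu,1\}\kappa$. It suffices to find, for each $K$, a run with $E_K/E_0\ge c'e^{-C'K/M}$, where $c',C'>0$ are absolute.

Proposition 3.7 does this when $\mu\le\mu_0$ and $\mu^2\kappa\ge C_0$. Proposition 3.1 does it when $\mu\ge\mu_0$ and $\kappa$ exceeds an absolute constant. In all other cases, $M=O(\sqrt\kappa)$.

In those cases we use the sharpness of the Chebyshev bound [6, 7]. For every $K$ there are a problem (1) and a point $\mathbf r_0\ne\mathbf r^*$ such that every $\mathbf r\in\mathbf r_0+\operatorname{span}\{\mathbf h_0,\dots,A^{K-1}\mathbf h_0\}$ satisfies
$$\frac{f(\mathbf r)-f^*}{f(\mathbf r_0)-f^*}\ge\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{2K}\ge e^{-8K/\sqrt\kappa}.$$
The iterate $\mathbf r_K$ of Algorithm 1 belongs to this affine space. ∎

## 4. Application to regression models of COVID-19

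The model in [1] fits a parabola by least squares to the Indonesian case counts for the months $x=1,\dots,26$. Its Hessian does not depend on the counts. It equals $2G$, where
$$G=\begin{pmatrix}26&351&6201\\351&6201&123201\\6201&123201&2610621\end{pmatrix}.$$
We have recomputed $G$ from the least squares formulation. The expanded model printed as equation (25) of [1] has an indefinite quadratic part and appears to be misprinted.

The largest eigenvalue of a positive definite matrix lies between its largest diagonal entry and its trace. Here $\operatorname{tr}G=2616848$, $(G^{-1})_{11}>0.405$ and $\operatorname{tr}G^{-1}<0.418$. Therefore
$$1.05\times10^6<\kappa<1.10\times10^6,\qquad 0.0019<\frac{2\sqrt\kappa}{1+\kappa}<0.002.$$
Proposition 2.2 and formula (5) give Table 1. Its second row uses the fact that activation at the first iteration is an open condition on the starting point.

**TABLE 1** Behaviour of Algorithm 1 on the regression model.

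| Parameter | Behaviour |
|---|---|
| $\mu\le0.0019$ | Terminates in at most three iterations from every starting point |
| $\mu\ge0.002$ | Never terminates from a nonempty open set of starting points |
| $\mu\ge1$ | Never terminates unless $\mathbf h_0$ is zero or an eigenvector of $G$ |

## 5. Conclusions

On strictly convex quadratics with exact line search, the worst-case cost of the FMSD method is of order $\sqrt\kappa+\min\{\mu,1\}\kappa$ iterations per digit of accuracy. Every fixed $\mu$ gives the order of steepest descent, already in two variables. The choice $\mu=\kappa^{-p}$ with $0\le p\le1/2$ gives the order $\kappa^{1-p}$, and the order of linear CG is retained exactly when $\mu=O(\kappa^{-1/2})$.

For small $\mu$, our lower bound uses problems whose dimension may grow. We have not determined the dependence on $\mu$ in a fixed dimension or under an inexact line search.
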